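\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{corollary}{\indent Corollary}
\newtheorem{definition}{\indent Definition}
\newtheorem{remark}{\indent Remark}
\newtheorem{problem}{\indent Problem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}

\title{Quantum Hamiltonian Identifiability in Finite Time via a Robust Similarity Transformation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An identifiability test decides whether ideal data determine a Hamiltonian, but not how long the experiment must be. We determine this time, up to polynomial factors, for infinite-temperature experiments on a qubit probe that has a quantum memory and is coupled to $N$ maximally mixed hidden qubits. The deciding quantity is the residual $\eta$ of the equations of the Similarity Transformation Approach (STA), minimized over channels on the hidden qubits that preserve the maximally mixed state. Any such experiment needs evolution time $\Omega(1/\eta)$ to distinguish two Hamiltonians, even if it can reverse time. Conversely, forward evolution for a total time $O(N/\eta^4)$ distinguishes any two Hamiltonians of norm at most one. This robust form of Kalman's equivalence theorem depends only on the logarithm of the dimension and assumes no minimality, controllability, locality or genericity. It follows that every normalized model with $M$ terms can be learned to residual $\varepsilon$ in evolution time polynomial in $M$, $N$ and $1/\varepsilon$, and that forward evolution suffices to predict the out-of-time-order correlators of the probe. We apply the criterion to exchange networks. The bounds concern experimental resources; the final measurements are not claimed to be computationally efficient.
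\end{abstract}

\begin{IEEEkeywords}
Quantum system; Hamiltonian identifiability; similarity transformation approach; quantum probe; finite-time identification.
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{M}{any} quantum systems can be reached only through a small probe. A typical example is a controllable spin surrounded by unpolarized spins that can be neither initialized nor measured. To use such a system as a sensor or a register, one has to infer its Hamiltonian from the probe.

For exchange chains, the couplings can be recovered from one end \cite{burgarth2009,franco2009}. Zhang and Sarovar \cite{zhang2014} treated Hamiltonian identification as a linear realization problem, and Sone and Cappellaro \cite{sone2017} studied its identifiability with a single probe. Wang \emph{et al.} \cite{wang2020} brought the Similarity Transformation Approach (STA) to this problem. STA rests on Kalman's theorem \cite{kalman1963} that two minimal realizations with identical outputs are similar. They used it to settle the identifiability of exchange chains of any length. They also proposed it as an indicator for the existence of economic identification, whose cost is governed by the number of parameters and not by the dimension.

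Kalman's theorem is an exact statement, however, and an interacting system with $N$ hidden qubits can have a minimal realization of order exponential in $N$. The theorem leaves open whether two models that are far from similar could produce almost the same data for an exponentially long time. This paper asks whether the STA equations control the \emph{duration} of an identification experiment.

Several lines of work come close to this question. Exact quantum equivalence theorems are known for controllable systems \cite{yuasa2012} and for ergodic quantum Markov chains \cite{guta2015}. Owari \emph{et al.} \cite{owari2015} identified an inaccessible finite-dimensional environment, up to equivalence, by entangling it with ancillas through the accessible system. Robust realization theorems exist for linear systems \cite{oymak2019} and finitely correlated states \cite{fanizza2023}, but their bounds involve the order of the realization and a smallest singular value. Chen, Cotler and Huang \cite{chen2025} pointed out that \cite{sone2017,wang2020} give no finite-sample guarantee, and obtained one for generic translation- and rotation-invariant Hamiltonians probed in thermal states. Liu \emph{et al.} \cite{liu2026} learn bounded-degree two-body Hamiltonians with one measured qubit, using control of every qubit. Matsuura \emph{et al.} \cite{matsuura2026} fit infinite-temperature probe autocorrelations and give a Jacobian condition for local identifiability.

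We prove that the STA equations do control the duration, for every Hamiltonian, once the probe can exchange qubits with a quantum memory. To our knowledge, this is the first robust equivalence theorem for quantum probes that makes no structural assumption and whose loss is only logarithmic in the dimension. Our protocol demands more than those of \cite{chen2025,liu2026} in two respects: it uses a quantum memory, and its final measurements may be computationally expensive.

Throughout, Hamiltonians have norm at most one and the hidden system starts each run maximally mixed. The contributions are the following.
\begin{itemize}
\item We define the residual $\eta$ of the STA equations. Among experiments that keep the system at infinite temperature, the optimal time to distinguish two Hamiltonians lies between $\Omega(1/\eta)$ and $O(N/\eta^4)$. Runs of length linear in $N$ are sometimes necessary.
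\item Every model with $M$ terms can be learned to residual $\varepsilon$ in evolution time $\tilde O(M^4N/\varepsilon^4)$. For polynomial $M$, its parameters can be identified in polynomial evolution time by such experiments if and only if its STA equations are polynomially stable.
\item For these models and experiments, time reversal saves at most a polynomial amount of evolution time. Time reversal is known to help probe-based learning \cite{schuster2023}, and it gives an exponential advantage for Haar-random dynamics, which have exponentially many parameters \cite{cotler2023}.
\item Exchange networks of bounded radius with separated couplings are polynomially stable, even with strong many-body interactions. In contrast, a chain proved identifiable in \cite{wang2020} needs exponential time in such experiments on an open set of parameters.
\end{itemize}

Sec.~\ref{secpre} formulates the problem, and Sec.~\ref{secsta} proves the robust equivalence theorem. Sec.~\ref{secid} derives the identification results, which Sec.~\ref{secex} applies to exchange models. Sec.~\ref{seclong} shows that long runs are needed, and Sec.~\ref{seccon} concludes.

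Notation: $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Frobenius norms. $\tau$ is the trace divided by the dimension, and $x^\tp$ is the transpose. $X,Y,Z$ are the Pauli matrices. $\mathsf S$ is the von Neumann entropy with natural logarithm. $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$ is the fidelity and $b=\sqrt{2-2F}$ is the Bures metric; see \cite{watrous2018} for their standard properties. $|\beta\rangle=(|00\rangle+|11\rangle)/\sqrt2$ and $\beta=|\beta\rangle\langle\beta|$. A channel is a completely positive trace-preserving map. Identity factors are often omitted. $\tilde O$ hides logarithmic factors.

\section{PRELIMINARIES AND PROBLEM FORMULATION}\label{secpre}

\subsection{Probe experiments}
The system consists of a probe qubit $\mathcal P$ and a hidden part $\mathcal E$, called the bath, of dimension $D\le2^N$ with $N\ge1$. As in \cite{wang2020}, a model is a family
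\begin{equation}\label{model}
H(\theta)=\sum_{m=1}^{M}a_m(\theta)H_m,\qquad\theta\in\Theta,
\end{equation}
with known real functions $a_m$ and known Hermitian matrices $H_m$. We choose the unit of time so that $\|H(\theta)\|\le1$. For polynomially many bounded terms, this changes all times by a polynomial factor.

The experimenter controls the probe and a quantum memory. A \emph{run} begins with the bath in the state $I/D$, uncorrelated with everything else. It alternates instantaneous channels on the probe and memory with free evolutions $e^{-\ii Ht}$. Outcomes of measurements within a run are stored in the memory. In lower bounds we also allow $t<0$. An \emph{experiment} is a finite sequence of runs, each of which may be chosen using measurement results obtained before it starts. Its \emph{total time} is the largest possible sum of all the $|t|$.

\begin{definition}\label{definf}
An experiment is an \emph{infinite-temperature experiment} if, for every $H$, in every run and given the results that precede the run, the reduced state of $\mathcal{PE}$ is maximally mixed during free evolution.
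\end{definition}

The time traces of \cite{sone2017,wang2020} are obtained in this way by preparing an eigenstate of $X$ with a random, recorded sign. The class also allows arbitrary pulse sequences on the probe, intermediate projective measurements, unitary coupling to maximally mixed ancillas, and echoes that use time reversal. It excludes operations that cool the bath during a run.

Our upper bounds use only one kind of run.

\begin{definition}
Prepare $T$ Bell pairs in the memory. For $t=1,\dots,T$, swap one half of the $t$th pair into the probe, evolve by $U=e^{-\ii H}$, and swap it back. The final state $\rho_T(H)$ of the $2T$ memory qubits is the \emph{record} of length $T$.
\end{definition}

This run is at infinite temperature, moves only forward in time and uses no knowledge of the model. The record is the Choi state of the process tensor \cite{pollock2018}. The idea of feeding entangled pairs to an inaccessible environment also underlies \cite{owari2015}.

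\begin{problem}\label{prob}
Let $\dist$ be a pseudometric on $\Theta$, for example $\max_i\big||\theta_i|-|\theta_i'|\big|$. Find the infimum $\mathcal T^*(\varepsilon)$ of the total times of infinite-temperature experiments that, for every $\theta\in\Theta$, return $\hat\theta$ with $\dist(\theta,\hat\theta)\le\varepsilon$ with probability at least $0.9$.
\end{problem}

\subsection{The residual of the STA equations}
Let $H$ and $H'$ have baths $\mathcal E$ and $\mathcal E'$ of dimensions $D$ and $D'$. Their system matrices are $A=-\ii[H,\cdot]$ and $A'=-\ii[H',\cdot]$. The STA equations of \cite{wang2020} ask for a map $S$ that satisfies $SA=A'S$ and preserves the initial state and the measured observable.

Call $S$ \emph{admissible} if $S=\id_{\mathcal P}\otimes\Phi$, where $\Phi$ is a channel from $\mathcal E$ to $\mathcal E'$ with $\Phi(I/D)=I/D'$. Such a map preserves all probe observables and all initial states with a maximally mixed bath. It need not be invertible, so it can discard an unobservable part and no Kalman decomposition is required.

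For a linear map $\Lambda$ on $d\times d$ matrices, let
\[
\mathcal C(\Lambda)=\frac1d\sum_{j,k}\Lambda(|j\rangle\langle k|)\otimes|j\rangle\langle k|,\qquad
\|\Lambda\|_{\rm C}=\|\mathcal C(\Lambda)\|_1 .
\]

\begin{definition}
The \emph{STA residual} is
\begin{equation}
\eta(H,H')=\min_{S\text{ admissible}}\|SA-A'S\|_{\rm C}.
\end{equation}
\end{definition}

A \emph{coupling} is a state $\omega$ on $\mathcal E'\otimes\mathcal E$ whose marginals are both maximally mixed. We regard $\beta\otimes\omega$ as a state on $(\mathcal{PE}')\otimes(\mathcal{PE})$, with $\beta$ on the two copies of the probe, and put
\begin{equation}\label{defL}
L=H'\otimes I-I\otimes H^\tp .
\end{equation}

\begin{lemma}\label{lem1}
(a) If $\varrho$ is a bipartite state with first marginal $I/d$, then $\|(\Lambda\otimes\id)(\varrho)\|_1\le\|\Lambda\|_{\rm C}$. Also $\|\Lambda(x/d)\|_1\le\|x\|\,\|\Lambda\|_{\rm C}$ for every matrix $x$.

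(b) $\eta(H,H')$ is the minimum of $\|[L,\beta\otimes\omega]\|_1$ over couplings $\omega$.

(c) $\eta$ is a pseudometric, and $\eta(H,H')\le2\|H-H'\|$ if $D=D'$. It vanishes if $H'$ arises from $H$ by adding a constant, conjugating by a bath unitary, or attaching a decoupled system.
\end{lemma}

The proof is in Appendix~\ref{app1}. By (b), $\eta$ is the value of a semidefinite program that makes no reference to time. Exactly invariant states of this kind are joinings in the sense of noncommutative ergodic theory \cite{duvenhage2008}.

\section{A ROBUST SIMILARITY TRANSFORMATION APPROACH}\label{secsta}

\subsection{A small residual implies close data}
For probe operators $O_1,\dots,O_k$ of norm at most one and real times $t_1,\dots,t_k$ in any order, define the correlator
\begin{equation}\label{corr}
G_H=\tau\big(O_1(t_1)\cdots O_k(t_k)\big),\quad O(t)=e^{\ii Ht}Oe^{-\ii Ht}.
\end{equation}
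Its \emph{length} is $\sum_{j<k}|t_{j+1}-t_j|$. Out-of-time-order correlators of all orders are included.

\begin{theorem}\label{th1}
In an infinite-temperature experiment of total time $\mathcal T$, with or without time reversal, the final memory states under $H$ and $H'$ differ by at most $\mathcal T\eta(H,H')$ in trace norm. Every correlator of length $\mathcal T$ satisfies $|G_H-G_{H'}|\le\mathcal T\eta(H,H')$.
\end{theorem}

\begin{IEEEproof}
Let $S$ attain $\eta=\eta(H,H')$. On each branch of results preceding the current run, let $\varrho$ and $\varrho'$ be the unnormalized states of probe, bath and memory under $H$ and $H'$. The sum over branches of $\|\varrho'-S\varrho\|_1$ is initially zero. Operations and measurements on the probe and memory commute with $\Phi$, so they do not increase this sum. Nor does resetting the bath, because $\Phi(I/D)=I/D'$. During free evolution,
\begin{equation}\label{duhamel}
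\frac{d}{dt}(\varrho'-S\varrho)=A'(\varrho'-S\varrho)+(A'S-SA)\varrho .
\end{equation}
The map $e^{tA'}$ preserves the trace norm. The last term has trace norm at most $\eta\Tr\varrho$ by Definition~\ref{definf} and Lemma~\ref{lem1}(a). The final sum is therefore at most $\eta$ times the expected evolution time under $H$, hence at most $\eta\mathcal T$. Tracing out the probe and bath proves the first claim.

For the second, put $x_k=O_k$ and $x_j=O_j\,e^{-(t_{j+1}-t_j)A}x_{j+1}$, and define $x_j'$ in the same way from $A'$. Then $G_H=\tau(x_1)$ and $\|x_j\|\le1$. The difference $x_j'/(2D')-S(x_j/(2D))$ vanishes for $j=k$. Left multiplication by $O_j$ commutes with $S$ and does not increase the trace norm. By \eqref{duhamel} and the second bound in Lemma~\ref{lem1}(a), each step increases the trace norm of the difference by at most $\eta|t_{j+1}-t_j|$. Taking the trace at $j=1$ completes the proof.
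\end{IEEEproof}

\subsection{Close data imply a small residual}
The converse is our main result.

\begin{theorem}\label{th2}
Let $\|H\|,\|H'\|\le1$, let $D\le2^N$, and let $D'$ be any finite dimension. For every integer $T\ge1$,
\begin{equation}\label{main}
\eta(H,H')\le36\,b\big(\rho_T(H),\rho_T(H')\big)+22\sqrt{N/T}.
\end{equation}
\end{theorem}

Uhlmann's theorem matches the two purified baths after each step, but only on a state that changes with time. The entropy of that state never decreases and never exceeds $2\ln D$. Most steps therefore produce little entropy and are almost reversible, which lets us average the matchings into one almost invariant coupling. The passage from small entropy increments to approximate invariance follows an idea from the theory of random walks on groups \cite{kaimanovich1983}.

\begin{IEEEproof}
Write $b$ for the Bures distance in \eqref{main}, and let $U=e^{-\ii H}$, $U'=e^{-\ii H'}$.

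\subsubsection{Matching the purified baths}
Purify the initial baths by systems $\mathcal F$ and $\mathcal F'$ of dimensions $DD'^2$ and $D^2D'$, so that $\mathcal{EF}$ and $\mathcal E'\mathcal F'$ have the same dimension. Let $\psi_t$ be the pure state of the first $t$ pairs and $\mathcal{EF}$ after $t$ steps. Then
\[
\psi_{t+1}=U(|\beta\rangle\otimes\psi_t),
\]
where $U$ acts on $\mathcal E$ and on one half of the new pair, which we identify with $\mathcal P$. Define $\psi_t'$ in the same way. Let $\mu_t$ be the marginal of $\psi_t$ on $\mathcal{EF}$. It satisfies
\begin{equation}\label{mu}
\mu_{t+1}=\Tr_{\mathcal P}\big[U(\tfrac I2\otimes\mu_t)U^\dagger\big].
\end{equation}
By induction, the marginal of $\mu_t$ on $\mathcal E$ is $I/D$. Likewise, the marginal of $\psi'_t$ on $\mathcal E'$ is $I/D'$.

For $t\le T$, the record of length $t$ is a marginal of the record of length $T$. Monotonicity of the fidelity and Uhlmann's theorem give unitaries $W_t:\mathcal{EF}\to\mathcal E'\mathcal F'$ with
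\begin{equation}\label{uhl}
\|W_t\psi_t-\psi_t'\|\le b,\qquad0\le t\le T.
\end{equation}
For $t<T$, both $W_{t+1}U(|\beta\rangle\otimes\psi_t)$ and $U'W_t(|\beta\rangle\otimes\psi_t)$ are within $b$ of $\psi'_{t+1}$. Put $\Gamma_t=(\frac I2\otimes\mu_t)^{1/2}$. The marginal of $|\beta\rangle\otimes\psi_t$ on $\mathcal{PEF}$ is $\Gamma_t^2$, so
\begin{equation}\label{onesided}
\|(U'W_t-W_{t+1}U)\Gamma_t\|_2\le2b .
\end{equation}

\subsubsection{Entropy production}
Let $s_t=\mathsf S(\mu_{t+1})-\mathsf S(\mu_t)$. For states $\sigma_1,\sigma_2$ we use the inequality (see, e.g., \cite{carlen2014})
\begin{align*}
\Tr\sigma_1(\ln\sigma_1-\ln\sigma_2)&\ge-2\ln\Tr\sqrt{\sigma_1}\sqrt{\sigma_2}\\
&\ge\|\sqrt{\sigma_1}-\sqrt{\sigma_2}\|_2^2 .
\end{align*}
Take $\sigma_1=U\Gamma_t^2U^\dagger$ and $\sigma_2=\Gamma_{t+1}^2$. We have $\mathsf S(\sigma_1)=\ln2+\mathsf S(\mu_t)$. By \eqref{mu}, the support of $\sigma_1$ lies in that of $\sigma_2$ and $-\Tr\sigma_1\ln\sigma_2=\ln2+\mathsf S(\mu_{t+1})$. Hence
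\begin{equation}\label{rev}
\|U\Gamma_tU^\dagger-\Gamma_{t+1}\|_2^2\le s_t .
\end{equation}
The state $\mu_0$ is pure, and both marginals of $\mu_T$ have entropy $\ln D$. Subadditivity gives
\begin{equation}\label{budget}
\sum_{t=0}^{T-1}s_t=\mathsf S(\mu_T)\le2\ln D .
\end{equation}

\subsubsection{An almost invariant state}
Put $V_t=W_t\Gamma_t$. Then
\begin{align*}
U'V_tU^\dagger-V_{t+1}={}&(U'W_t-W_{t+1}U)\Gamma_tU^\dagger\\
&+W_{t+1}(U\Gamma_tU^\dagger-\Gamma_{t+1}),
\end{align*}
so \eqref{onesided} and \eqref{rev} yield
\begin{equation}\label{twosided}
\|U'V_tU^\dagger-V_{t+1}\|_2\le2b+\sqrt{s_t}.
\end{equation}
Associate with an operator $V$ the vector $|V\rangle=\sum_{j,k}V_{jk}|j\rangle|k\rangle$. Its marginals are $VV^\dagger$ and $(V^\dagger V)^\tp$, and $|U'VU^\dagger\rangle=e^{-\ii L}|V\rangle$.

The vector $|V_t\rangle$ has norm one. Since $V_t=(I/\sqrt2)\otimes W_t\sqrt{\mu_t}$, tracing out $\mathcal F'$ and $\mathcal F$ leaves a state of the form $\Omega_t=\beta\otimes\omega_t$. The marginal of $\omega_t$ on $\mathcal E$ is $I/D$. Its marginal on $\mathcal E'$ equals that of $W_t\psi_t$.

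Let $\mathcal L=-\ii[L,\cdot]$. For unit vectors $u$ and $v$ we have $\|uu^\dagger-vv^\dagger\|_1\le2\|u-v\|$. Thus \eqref{twosided} gives $\|e^{\mathcal L}\Omega_t-\Omega_{t+1}\|_1\le4b+2\sqrt{s_t}$. Set
\[
\bar\Omega=\frac1T\sum_{t=0}^{T-1}\Omega_t=\beta\otimes\bar\omega .
\]
Summing over $t$, and using \eqref{budget} and the Cauchy--Schwarz inequality, we get
\[
\|(e^{\mathcal L}-\id)\bar\Omega\|_1\le4b+2\sqrt{\frac{2\ln D}{T}}+\frac2T .
\]

As $\|L\|\le2$, the map $\mathcal L$ has induced trace norm at most $4$. The Bernoulli series $f(z)=z/(e^z-1)=\sum_k f_kz^k$ has radius of convergence $2\pi$, and $\sum_k|f_k|4^k=4-2\cot2<5$. From $\mathcal L=f(\mathcal L)(e^{\mathcal L}-\id)$ we obtain
\begin{equation}\label{almost}
\|[L,\bar\Omega]\|_1\le20b+10\sqrt{\frac{2\ln D}{T}}+\frac{10}T\le20b+22\sqrt{\frac NT}.
\end{equation}

\subsubsection{Correcting one marginal}
The marginal $\alpha$ of $\bar\omega$ on $\mathcal E'$ need not be $I/D'$. By \eqref{uhl} and the monotonicity and concavity of the fidelity, $F(\alpha,I/D')\ge1-b^2/2$. Equivalently,
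\[
\|\sqrt\alpha-I/\sqrt{D'}\|_2\le b .
\]
Let $K=g(\alpha)$, where $g(x)=\min\{1,(D'x)^{-1/2}\}$ and $g(0)=1$. Then $0\le K\le I$, $K\alpha K\le I/D'$ and $\|(I-K)\sqrt\alpha\|_2\le b$. The operator $\tilde\omega=(K\otimes I)\bar\omega(K\otimes I)$ therefore satisfies
\[
\|\bar\omega-\tilde\omega\|_1\le2\|((I-K)\otimes I)\sqrt{\bar\omega}\|_2\le2b .
\]
Its marginals are $I/D'-\xi'$ and $I/D-\xi$, where $\xi',\xi\ge0$ have the same trace $q=1-\Tr\tilde\omega\le2b$. Put $\omega=\tilde\omega+\xi'\otimes\xi/q$, omitting the last term if $q=0$. This is a coupling, and $\|\omega-\bar\omega\|_1\le4b$.

Replacing $\bar\omega$ by $\omega$ adds at most $16b$ to \eqref{almost}. Lemma~\ref{lem1}(b) now gives \eqref{main}.
\end{IEEEproof}

\begin{corollary}\label{cor1}
Let $H,H'$ be as in Theorem~\ref{th2}, and let $\eta=\eta(H,H')$. If $\eta=0$, no infinite-temperature experiment distinguishes them. If $\eta>0$, distinguishing them with success probability $0.9$ by such an experiment takes total time at least $1.6/\eta$. It can be done with $O(1/\eta^2)$ records of length $O(N/\eta^2)$.
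\end{corollary}

\begin{IEEEproof}
Success probability $0.9$ under both hypotheses requires a trace-norm difference of at least $1.6$, so Theorem~\ref{th1} gives the lower bounds. Note that $\eta\le4$. For $T=\lceil N(44/\eta)^2\rceil$, Theorem~\ref{th2} gives $b\ge\eta/72$. The fidelity between $k$ copies of the two records is at most $e^{-kb^2/2}$, so the Helstrom measurement succeeds with $k=O(1/\eta^2)$.
\end{IEEEproof}

\begin{remark}
The proofs apply, with the same constants, to a probe of any finite dimension. Moreover, \eqref{main} involves the size of only one of the two baths. Agreement with the records of a model with $N$ hidden qubits thus certifies that model against alternatives of norm at most one and of any finite size.
\end{remark}

\section{IDENTIFICATION WITH POLYNOMIAL EVOLUTION TIME}\label{secid}

\subsection{An algorithm for every model}
\begin{theorem}\label{th3}
For every model \eqref{model} with $\|H(\theta)\|\le1$ and every $0<\varepsilon\le1$, there is a procedure that, for every $\theta\in\Theta$, returns $\hat\theta$ with
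\[
\eta\big(H(\theta),H(\hat\theta)\big)\le\varepsilon
\]
with probability at least $0.9$. It makes joint measurements on $O(M^4\varepsilon^{-2}\log^4(2MN/\varepsilon))$ records of length $O(N/\varepsilon^2)$. Its total time is $\tilde O(M^4N/\varepsilon^4)$.
\end{theorem}

We use a known bound for composite hypothesis testing (cf.\ \cite{audenaert2014}), whose short proof is recalled in Appendix~\ref{app2}.

\begin{lemma}\label{lem2}
Let $\mathcal A_0,\mathcal A_1$ be finite sets of states with $b(\rho,\rho')\ge w$ for all $\rho\in\mathcal A_0$ and $\rho'\in\mathcal A_1$. Some measurement on $k$ copies of a state in $\mathcal A_0\cup\mathcal A_1$ names its set with error probability at most $|\mathcal A_0||\mathcal A_1|e^{-kw^2/2}$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th3}]
Let $\zeta=c(\varepsilon/(MN))^5$ for a small absolute constant $c$. Choose a maximal subset $\mathcal N$ of the model that is $\zeta$-separated in operator norm. The model lies in the unit ball of a real space of dimension at most $M$, so a volume comparison gives $|\mathcal N|\le(3/\zeta)^M\le2^\ell$ with $\ell=\lceil M\log_2(3/\zeta)\rceil$. Set
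\[
T=\lceil N(66/\varepsilon)^2\rceil,\quad w=\frac{\varepsilon}{108\ell},\quad
k=\Big\lceil\frac{2\ln(20\ell\,4^\ell)}{w^2}\Big\rceil .
\]
Write $b(H,H')$ for the Bures distance of the records of length $T$, and $b(H,\mathcal B)$ for its minimum over $H'\in\mathcal B$.

Suppose first that the true $H$ belongs to $\mathcal N$. We maintain a set $\mathcal B\subseteq\mathcal N$ and a radius $R$ with $b(H,\mathcal B)\le R$, starting from $\mathcal B=\mathcal N$ and $R=0$. While $|\mathcal B|>1$, split $\mathcal B$ as evenly as possible into $\mathcal B_0$ and $\mathcal B_1$. Apply Lemma~\ref{lem2} to $k$ new records, with the hypotheses
\begin{align*}
\mathcal A_0&=\{H'\in\mathcal N:b(H',\mathcal B_0)\le R\},\\
\mathcal A_1&=\{H'\in\mathcal N:b(H',\mathcal B_0)>R+w\}.
\end{align*}
These sets are $w$-separated by the triangle inequality. If $\mathcal A_1$ is empty, answer $\mathcal A_0$.

Except with probability $1/(20\ell)$, $H$ does not belong to the rejected set. If the answer is $\mathcal A_0$, then $b(H,\mathcal B_0)\le R+w$, and we continue with $(\mathcal B_0,R+w)$. Otherwise $b(H,\mathcal B_0)>R$, hence $b(H,\mathcal B_1)\le R$, and we continue with $(\mathcal B_1,R)$.

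After at most $\ell$ rounds, one element $\hat H$ remains. With probability at least $0.95$ it satisfies $b(H,\hat H)\le\ell w$, and then Theorem~\ref{th2} gives $\eta(H,\hat H)\le2\varepsilon/3$. We have used at most $\ell k=O(\ell^4/\varepsilon^2)$ records, so the total time is $\mathcal T=O(\ell^4N/\varepsilon^4)$.

For a general $H$ in the model, pick $H_*\in\mathcal N$ with $\|H-H_*\|\le\zeta$, so that $\eta(H,H_*)\le2\zeta$. For small enough $c$, we have $2\zeta\le\varepsilon/3$ and $\mathcal T\zeta\le0.05$ for all $M$, $N$ and $\varepsilon$. By Theorem~\ref{th1}, the probability of any event differs by at most $0.05$ between $H$ and $H_*$. The triangle inequality for $\eta$ completes the proof.
\end{IEEEproof}

\subsection{A necessary and sufficient criterion}
Define the \emph{stability modulus} of the STA equations by
\[
\gamma(\varepsilon)=\inf\big\{\eta(H(\theta),H(\theta')):\dist(\theta,\theta')>\varepsilon\big\}.
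\]
If there is no such pair, then $\gamma(\varepsilon)=\infty$ and no experiment is needed. The modulus solves Problem~\ref{prob} up to polynomial factors.

\begin{corollary}\label{cor2}
For every model \eqref{model} with $\|H(\theta)\|\le1$,
\begin{equation}
\frac{1.6}{\gamma(2\varepsilon)}\le\mathcal T^*(\varepsilon)\le\tilde O\Big(\frac{M^4N}{\gamma(\varepsilon)^4}\Big).
\end{equation}
Thus, for a sequence of models with $M$ polynomial in $N$, the time $\mathcal T^*(\varepsilon)$ is polynomially bounded in $N$ and $1/\varepsilon$ if and only if $1/\gamma(\varepsilon)$ is.
\end{corollary}

\begin{IEEEproof}
An estimator of accuracy $\varepsilon$ distinguishes any two parameters at distance greater than $2\varepsilon$, so Corollary~\ref{cor1} gives the lower bound. For the upper bound we may assume $0<\gamma(\varepsilon)\le4$. Run Theorem~\ref{th3} with accuracy $\gamma(\varepsilon)/4$. A residual below $\gamma(\varepsilon)$ forces $\dist(\theta,\hat\theta)\le\varepsilon$.
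\end{IEEEproof}

Wang \emph{et al.} \cite{wang2020} asked for an STA framework that describes the identifiable information in an unidentifiable system. Corollary~\ref{cor2} provides one for the experiments considered here. Take $\dist(\theta,\theta')=|\phi(\theta)-\phi(\theta')|$ for any real quantity $\phi$. For polynomial $M$, this quantity can be estimated in polynomial evolution time exactly when an inverse-polynomial residual determines it to the required accuracy.

\subsection{Prediction of time-reversed experiments}
\begin{corollary}\label{cor3}
Consider a model \eqref{model} with $\|H(\theta)\|\le1$, and let $\mathcal T\ge1$ and $0<\delta\le1$. Forward evolution for a total time $\tilde O(M^4N\mathcal T^4/\delta^4)$ yields an estimate $\hat H$ with the following property, with probability at least $0.9$. It predicts to error $\delta$, simultaneously, all correlators \eqref{corr} of length at most $\mathcal T$ and the statistics of all infinite-temperature experiments of total time at most $\mathcal T$, including those with time reversal.
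\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{th3} with $\varepsilon=\delta/\mathcal T$, and then Theorem~\ref{th1}.
\end{IEEEproof}

For example, the model may consist of all normalized $k$-body Hamiltonians on $N+1$ qubits, with $k$ fixed and $M=O(N^k)$. The interaction graph need not be known, and no parameter values are excluded.

\section{EXCHANGE MODELS}\label{secex}

\subsection{Propagation of the residual}
The exact STA equations are solved in \cite{wang2020} by moving away from the probe one site at a time. The residual can be bounded in the same way. Let $\|H\|,\|H'\|\le1$, and let $\Omega=\beta\otimes\omega$ attain $\eta=\eta(H,H')$ in Lemma~\ref{lem1}(b). For operators $x$ and $x'$ of the two systems, put
\[
\nu(x,x')=\|(x'\otimes I-I\otimes x^\tp)\Omega\|_1 .
\]
This is a seminorm on pairs $(x,x')$. The following rules are proved in Appendix~\ref{app3}.

\begin{lemma}\label{lem3}
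We have $\nu(O,O)=0$ for every probe operator $O$, and
\begin{align}
|\tau(x)-\tau(x')|&\le\nu(x,x'),\label{r0}\\
\nu(xy,x'y')&\le\|x'\|\,\nu(y,y')+\|y\|\,\nu(x,x'),\label{r1}\\
\nu([H,x],[H',x'])&\le4\nu(x,x')+(\|x\|+\|x'\|)\eta,\label{r2}\\
\nu(e^{\ii tx},e^{\ii tx'})&\le|t|\,\nu(x,x'),\label{r3}
\end{align}
where $x$ and $x'$ are Hermitian in \eqref{r3}.
\end{lemma}

Any Hamiltonian can be expanded at a qubit $v$ as $H=B_0+X_vB_1+Y_vB_2+Z_vB_3$, where the $B_j$ act on the other qubits. Direct calculation gives
\begin{equation}\label{extract}
B_1=\tfrac{\ii}{4}\big(Y_v[H,Z_v]+[H,Z_v]Y_v\big),
\end{equation}
and cyclic permutations give $B_2$ and $B_3$. In particular, these three operators have norm at most one.

\subsection{Interacting exchange networks}
Let the probe be qubit $0$, let the bath consist of qubits $1,\dots,N$, and consider
\begin{equation}\label{network}
H=\sum_{u<v}J_{uv}(X_uX_v+Y_uY_v)+H_{\rm int},\qquad\|H\|\le1,
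\end{equation}
with $J_{uv}=J_{vu}\ge0$. The nonzero couplings define a graph. For an integer $r\ge1$ and $0<\Delta\le1$, call $H$ an \emph{$(r,\Delta)$-network} if every qubit is within distance $r$ of the probe and every qubit $v$ at distance less than $r$ satisfies two conditions:
\begin{itemize}
\item the nonzero couplings at $v$ are at least $\Delta$ and differ pairwise by at least $\Delta$;
\item $H_{\rm int}$ commutes with $Z_v$.
\end{itemize}
For every $r$, the term $H_{\rm int}$ may contain $Z$ fields and $ZZ$ interactions. For $r=1$, the probe is a central spin and the Hamiltonian of the bath is arbitrary.

\begin{theorem}\label{th4}
There is an absolute constant $C$ with the following property. For any two $(r,\Delta)$-networks $H,H'$ on $N+1$ qubits, possibly with different graphs, there is a permutation $\pi$ of the bath qubits such that every Pauli string $P\ne I$ satisfies
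\begin{equation}\label{stab}
|\tau(PH)-\tau(\pi(P)H')|\le(N+4)(C/\Delta^2)^r\,\eta(H,H').
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $\kappa_j=(C/\Delta^2)^j\eta$, with $C\ge1$ fixed below. We may assume $\kappa_r<1/2$, since the left side of \eqref{stab} is at most $2$. Say that a qubit $v$ of $H$ \emph{matches} a qubit $v'$ of $H'$ with error $\kappa$ if $\nu(Q_v,Q_{v'})\le\kappa$ for $Q=X,Y,Z$.

We show by induction that every qubit at distance $j\le r$ matches, with error $\kappa_j$, a qubit at distance at most $j$. The probe matches itself.

\subsubsection{Isolating a neighbor}
Suppose that $v$, at distance $j<r$, matches $v'$ as claimed, and write $\kappa=\kappa_j$. The expansion of $H$ at $v$ has
\[
B_1=\sum_wJ_{vw}X_w,\qquad B_2=\sum_wJ_{vw}Y_w,
\]
and the expansion of $H'$ at $v'$ has the same form. By \eqref{r2}, $\nu([H,Z_v],[H',Z_{v'}])\le6\kappa$. Equations \eqref{extract} and \eqref{r1} then give $\nu(B_1,B_1')\le4\kappa$, and likewise $\nu(B_2,B_2')\le4\kappa$. Let
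\begin{align*}
B(t)&=e^{\ii tB_2/2}B_1e^{-\ii tB_2/2}\\
&=\sum_wJ_{vw}\big(\cos(tJ_{vw})X_w+\sin(tJ_{vw})Z_w\big).
\end{align*}
By \eqref{r1} and \eqref{r3}, $\nu(B(t),B'(t))\le4\kappa(1+|t|)$.

Fix a smooth even function $g\ge0$ supported in $(-1/2,1/2)$ with $g(0)=1$, and write $g(s)=\int\hat g(t)e^{\ii st}dt$. Let $u$ be a neighbor of $v$ and put $a=J_{vu}$. The even kernel $k(t)=2\Delta\hat g(\Delta t)\cos(at)$ satisfies
\[
\int k(t)\cos(ts)\,dt=g\big((s-a)/\Delta\big)\qquad(s\ge0),
\]
and $4\int|k(t)|(1+|t|)\,dt\le C_0/\Delta$ for an absolute constant $C_0\ge1$.

Because the couplings are separated, $\int k(t)B(t)\,dt=aX_u$. For the same reason, $\int k(t)B'(t)\,dt$ is either zero or equal to $a'X_{u'}$, for one neighbor $u'$ of $v'$ and some $a'>0$. Take $C=4C_0$. In the first case we would have
\[
\Delta\le a=\nu(aX_u,0)\le C_0\kappa/\Delta=\Delta\kappa_{j+1}/4,
\]
which is impossible. Hence $\nu(aX_u,a'X_{u'})\le C_0\kappa/\Delta$.

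All singular values of $a'X_{u'}\otimes I-I\otimes aX_u^\tp$ are at least $|a-a'|$. It follows that $|a-a'|\le C_0\kappa/\Delta$, and so $\nu(X_u,X_{u'})\le2C_0\kappa/\Delta^2$. Exchanging the roles of $B_1$ and $B_2$ gives the same bound for $Y$, with the same $u'$. Since $Z=-\ii XY$, the qubit $u$ matches $u'$ with error $4C_0\kappa/\Delta^2=\kappa_{j+1}$. This completes the induction.

\subsubsection{Comparing the coefficients}
Choose one match $\pi(u)$ with error $\kappa_r$ for each $u$, with $\pi(0)=0$. If $\pi(u)=\pi(w)=u'$ with $u\ne w$, then \eqref{r1} gives
\[
2=\nu(0,2\ii Z_{u'})=\nu([X_u,Y_w],[X_{u'},Y_{u'}])\le4\kappa_r<2 .
\]
Thus $\pi$ is a permutation. By \eqref{r1}, $\nu(P,\pi(P))\le(N+1)\kappa_r$ for every Pauli string $P$.

Given $P\ne I$, choose a one-qubit Pauli operator $Q$ that anticommutes with it. Then $\tau(PH)=-\frac12\tau(PQ[H,Q])$, and $PQ$ is a Pauli string up to a phase. By \eqref{r0}--\eqref{r2}, the left side of \eqref{stab} is at most $\frac12(6\kappa_r+2(N+1)\kappa_r)=(N+4)\kappa_r$.
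\end{IEEEproof}

Together with Theorem~\ref{th3}, this shows that in any $M$-term model of $(r,\Delta)$-networks, all non-identity Pauli coefficients can be found to accuracy $\varepsilon\le1$, up to relabeling, in total time
\[
\tilde O\big(M^4N^5(C/\Delta^2)^{4r}\varepsilon^{-4}\big).
\]
The bound is polynomial in $N$ and $1/\varepsilon$ when $r$ is bounded and $M$ and $1/\Delta$ are polynomial in $N$. The accessible set of \cite{zhang2014} may be exponentially large for these models.

\subsection{An identifiable chain that needs exponential time}
Consider the exchange chain with transverse field on $2n$ qubits, probed at qubit $0$:
\begin{equation}\label{chain}
H=\frac1{14n}\Big[\sum_{j=0}^{2n-2}J_j(X_jX_{j+1}+Y_jY_{j+1})+\sum_{j=0}^{2n-1}h_jZ_j\Big].
\end{equation}
For almost all parameter values, one ideal time trace determines the magnitudes of all parameters \cite[Theorem 3]{wang2020}.

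\begin{theorem}\label{th5}
Restrict \eqref{chain} to $|J_j|\le1$, with $h_j\in[4,5]$ for $j<n$ and $h_j\in[-5,-4]$ for $j\ge n$. Any two such chains that differ only in $h_{2n-1}$ have $\eta=O(\sqrt n\,2^{-n})$. An infinite-temperature experiment therefore needs total time $\Omega(2^n/\sqrt n)$ to distinguish them.
\end{theorem}

\begin{IEEEproof}
The Jordan--Wigner transformation gives $7nH=\sum_{j,k}\bar A_{jk}c_j^\dagger c_k$ up to a constant. The real symmetric matrix $\bar A$ is tridiagonal with diagonal entries $h_j$, and its off-diagonal part has norm at most $2$.

Let $\varphi$ be a unit eigenvector with eigenvalue $\lambda\le0$, and let $\bar A_0$ be the block of $\bar A$ on the first $n$ sites. The diagonal entries of $\bar A_0-\lambda$ are at least $4$. The eigenvalue equation and a Neumann series give
\[
|\varphi_0|\le\big|[(\bar A_0-\lambda)^{-1}]_{0,n-1}\big|\le\frac14\sum_{k\ge n-1}2^{-k}=2^{-n}.
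\]
Similarly, $|\varphi_{2n-1}|\le2^{-n}$ when $\lambda>0$. Let $\Pi$ be the positive spectral projector of $\bar A$, let $e_j$ be the coordinate vectors, and put $\delta=\sqrt{2n}\,2^{-n}<1$. Then $\|(I-\Pi)e_0\|\le\delta$ and $\|\Pi e_{2n-1}\|\le\delta$.

With $p=\Pi e_0/\|\Pi e_0\|$, the projector $Q=\Pi-pp^\tp+e_0e_0^\tp$ satisfies $Qe_0=e_0$ and $\|Q-\Pi\|\le\delta$. Put $Q^\perp=I-Q$. The matrices $\bar A$ and $\bar A'$ are within $O(\delta)$ of
\[
Q\bar AQ+Q^\perp\bar AQ^\perp\quad\text{and}\quad Q\bar AQ+Q^\perp\bar A'Q^\perp,
\]
respectively. A change $E$ in $\bar A$ changes $7nH$ by at most $2n\|E\|$. These replacements therefore change $H$ and $H'$ by $O(\delta)$.

A rotation of the modes $1,\dots,2n-1$ is implemented by a bath unitary, and one such rotation maps the range of $Q$ onto the first coordinates. After it, the two modified Hamiltonians differ only on a decoupled system. Lemma~\ref{lem1}(c) gives $\eta=O(\delta)$, and Theorem~\ref{th1} gives the time bound.
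\end{IEEEproof}

\section{THE NEED FOR LONG RUNS}\label{seclong}
For a constant residual, Theorem~\ref{th2} uses records of length $O(N)$. This order cannot be improved.

\begin{theorem}\label{th6}
There is $c>0$ such that, for all large $N$, there are $H,H'$ of norm at most one with $D,D'\le2^N$ and $\eta(H,H')\ge c$ that have the following property. In any run of duration at most $cN$, at infinite temperature or not, the final memory states under $H$ and $H'$ differ by at most $2^{-cN}$ in trace norm.
\end{theorem}

\begin{IEEEproof}
Let $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, which generate $SL_2(\mathbb Z)$. We use the following consequence of Selberg's theorem \cite[Ch.~4]{lubotzky1994}. There is $c_0>0$ such that, in any unitary representation of $SL_2(\mathbb Z)$ that factors through some $SL_2(\mathbb Z/m\mathbb Z)$, every vector $\xi$ orthogonal to the invariant vectors satisfies
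\begin{equation}\label{selberg}
\|g_1\xi-\xi\|^2+\|g_2\xi-\xi\|^2\ge c_0\|\xi\|^2 .
\end{equation}

Choose primes $2^{N/3-1}\le p<p'\le2^{N/3}$. Let $W$ and $V$ be the permutation matrices of $g_1$ and $g_2$ in the regular representation of $PSL_2(\mathbb F_p)$, whose dimension $D$ is at most $2^N$. Then $V=V^\dagger$. Put
\[
H=\frac12\Big[X\otimes\frac{W+W^\dagger}2+Y\otimes\frac{W-W^\dagger}{2\ii}+Z\otimes V\Big].
\]
The first two terms in the bracket add up to a unitary, so $\|H\|\le1$. Define $H'$ in the same way from $p'$.

Lemma~\ref{lem3} and \eqref{extract}, applied at the probe, give $\nu(B_j,B_j')\le\eta$ for $j=1,2,3$. Hence $\nu(W,W')\le4\eta$ and $\nu(V,V')\le2\eta$. Since $WW^\tp=VV^\tp=I$, the operators $K_1=W'\otimes W-I$ and $K_2=V'\otimes V-I$ satisfy $\|K_1\omega\|_1\le4\eta$ and $\|K_2\omega\|_1\le2\eta$. Therefore
\[
\Tr\big[(K_1^\dagger K_1+K_2^\dagger K_2)\omega\big]\le12\eta .
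\]
The group $SL_2(\mathbb Z)$ maps onto $PSL_2(\mathbb F_{p'})\times PSL_2(\mathbb F_p)$ through $SL_2(\mathbb Z/pp'\mathbb Z)$. The only invariant direction in $\mathcal E'\otimes\mathcal E$ is thus the product of the two uniform vectors. It has weight at most $1/D$ in the coupling $\omega$. By \eqref{selberg}, $12\eta\ge c_0(1-1/D)$.

Let $k_0=\lfloor N/3\rfloor-2$. A word of length $k\le k_0$ in $g_1^{\pm1}$ and $g_2$ has entries of modulus at most $2^k\le p/2$. It equals $\pm I$ modulo $p$, or modulo $p'$, exactly when it equals $\pm I$ over $\mathbb Z$. Its normalized traces in the two baths therefore agree.

Expand the final memory state of a run of duration $t$ in powers of $A$. The term of order $k$ has trace norm at most $(2t)^k/k!$. It depends on the bath only through the normalized traces of words of length $k$. For $t\le k_0/(4e)$, the two memory states thus differ by at most
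\[
2\sum_{k>k_0}(2et/k)^k\le2^{1-k_0}.
\]
A sufficiently small $c$ gives all the claims.
\end{IEEEproof}

\begin{remark}
Ordinary time traces cannot replace the record in Theorem~\ref{th2}, however long they are. For the two Hamiltonians $\pm(X_0X_1+Y_0Y_1+Z_0Z_1)/3$, rotational symmetry makes the matrix of two-time Pauli correlators of the probe a multiple of the identity. It is then even in time, and hence the same for both signs. However, $\tau(B_1B_2B_3)=\pm\ii/27$, so $\eta>0$ by Lemma~\ref{lem3}.
\end{remark}

\section{CONCLUSION}\label{seccon}
For a probe with a quantum memory and a maximally mixed bath, we have shown that close records of length $O(N/\varepsilon^2)$ force the STA equations to hold with residual $O(\varepsilon)$. Conversely, a small residual limits every infinite-temperature experiment. For models with polynomially many terms, the stability of the STA equations therefore determines the evolution time that such experiments need for identification, up to polynomial factors. This holds for non-minimal and atypical systems as well.

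Several questions remain. The powers of $M$ and $1/\eta$ in our upper bounds are not known to be optimal. We have not bounded the circuit size of the joint measurements, so the results concern experimental cost and not the computational cost considered in \cite{wang2020}. It would also be useful to know for which models the quantum memory can be removed, and what replaces the residual when the experiment may cool the bath.

\appendices

\section{PROOF OF LEMMA \ref{lem1}}\label{app1}
\begin{IEEEproof}
(a) Let $\Omega_0=\mathcal C(\id)$. By the Choi correspondence, a state with first marginal $I/d$ has the form $\varrho=(\id\otimes\Psi)(\Omega_0)$ for a channel $\Psi$. Then $(\Lambda\otimes\id)(\varrho)=(\id\otimes\Psi)(\mathcal C(\Lambda))$, and channels do not increase the trace norm. The second bound follows from $\Lambda(x/d)=\Tr_2[\mathcal C(\Lambda)(I\otimes x^\tp)]$.

(b) A map $S$ is admissible exactly when $\Omega=\mathcal C(S)$ equals $\beta\otimes\omega$ for a coupling $\omega$. We have $\mathcal C(A'S)=-\ii[H'\otimes I,\Omega]$. Since $(H\otimes I)\Omega_0=(I\otimes H^\tp)\Omega_0$, we also have $\mathcal C(SA)=-\ii[I\otimes H^\tp,\Omega]$. Subtracting proves (b).

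(c) Transposition followed by exchange of the two factors maps couplings to couplings and maps $L$ to $-(H\otimes I-I\otimes H'^\tp)$. Hence $\eta$ is symmetric. A composition of admissible maps is admissible, and
\[
S_2S_1A-A''S_2S_1=S_2(S_1A-A'S_1)+(S_2A'-A''S_2)S_1 .
\]
The first term has norm at most $\|S_1A-A'S_1\|_{\rm C}$ because $S_2$ is a channel. The second has norm at most $\|S_2A'-A''S_2\|_{\rm C}$ by (a) with $\varrho=\mathcal C(S_1)$. This is the triangle inequality.

The choice $S=\id$ gives $\eta\le2\|H-H'\|$. In the three remaining cases, $SA=A'S$ holds when $\Phi$ is, respectively, the identity, the unitary conjugation, or the channel that appends a maximally mixed state.
\end{IEEEproof}

\section{PROOF OF LEMMA \ref{lem2}}\label{app2}
\begin{IEEEproof}
Put $R_j=\sum_{\rho\in\mathcal A_j}\rho^{\otimes k}$, and measure the projector $\Pi$ onto the positive part of $R_0-R_1$. By the Powers--St{\o}rmer inequality, the sum of the error probabilities over all states is
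\[
\tfrac12\big(\Tr R_0+\Tr R_1-\|R_0-R_1\|_1\big)\le\|\sqrt{R_0}\sqrt{R_1}\|_1 .
\]
Write $R_j=K_jK_j^\dagger$, where $K_j$ is the block row of the matrices $\sqrt\rho^{\,\otimes k}$ with $\rho\in\mathcal A_j$. The right side equals $\|K_0^\dagger K_1\|_1$, which is at most the sum of the trace norms of the blocks. Each block has trace norm $F(\rho,\rho')^k\le e^{-kw^2/2}$.
\end{IEEEproof}

\section{PROOF OF LEMMA \ref{lem3}}\label{app3}
\begin{IEEEproof}
Write $\partial(x,x')=x'\otimes I-I\otimes x^\tp$. For a probe operator $O$, $\partial(O,O)$ annihilates $|\beta\rangle$. The marginals of $\Omega$ are maximally mixed, so $\Tr[\partial(x,x')\Omega]=\tau(x')-\tau(x)$, which gives \eqref{r0}. The identity
\[
\partial(xy,x'y')=(x'\otimes I)\,\partial(y,y')+(I\otimes y^\tp)\,\partial(x,x')
\]
gives \eqref{r1}. With $K=\partial(x,x')$, we have $\partial([H,x],[H',x'])=[L,K]$ and
\[
[L,K]\Omega=[L,K\Omega]-K[L,\Omega].
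\]
Since $\|L\|\le2$, this gives \eqref{r2}. Finally, for Hermitian $x$ and $x'$, the operators $x'\otimes I$ and $I\otimes x^\tp$ have a common orthonormal eigenbasis. In this basis one sees that $\partial(e^{\ii tx},e^{\ii tx'})=R\,\partial(x,x')$ for a diagonal $R$ with $\|R\|\le|t|$. This gives \eqref{r3}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{burgarth2009}
D. Burgarth, K. Maruyama, and F. Nori, ``Coupling strength estimation for spin chains despite restricted access,'' \emph{Phys. Rev. A}, vol. 79, 2009, Art. no. 020305.

\bibitem{franco2009}
C. Di Franco, M. Paternostro, and M. S. Kim, ``Hamiltonian tomography in an access-limited setting without state initialization,'' \emph{Phys. Rev. Lett.}, vol. 102, 2009, Art. no. 187203.

\bibitem{zhang2014}
J. Zhang and M. Sarovar, ``Quantum Hamiltonian identification from measurement time traces,'' \emph{Phys. Rev. Lett.}, vol. 113, 2014, Art. no. 080401.

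\bibitem{sone2017}
A. Sone and P. Cappellaro, ``Hamiltonian identifiability assisted by a single-probe measurement,'' \emph{Phys. Rev. A}, vol. 95, 2017, Art. no. 022335.

\bibitem{wang2020}
Y. Wang, D. Dong, A. Sone, I. R. Petersen, H. Yonezawa, and P. Cappellaro, ``Quantum Hamiltonian identifiability via a similarity transformation approach and beyond,'' arXiv:1809.02965, 2018.

\bibitem{kalman1963}
R. E. Kalman, ``Mathematical description of linear dynamical systems,'' \emph{J. SIAM Ser. A Control}, vol. 1, no. 2, pp. 152--192, 1963.

\bibitem{yuasa2012}
D. Burgarth and K. Yuasa, ``Quantum system identification,'' \emph{Phys. Rev. Lett.}, vol. 108, 2012, Art. no. 080502.

\bibitem{guta2015}
M. Gu\c{t}\u{a} and J. Kiukas, ``Equivalence classes and local asymptotic normality in system identification for quantum Markov chains,'' \emph{Commun. Math. Phys.}, vol. 335, pp. 1397--1428, 2015.

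\bibitem{owari2015}
M. Owari, K. Maruyama, T. Takui, and G. Kato, ``Probing an untouchable environment for its identification and control,'' \emph{Phys. Rev. A}, vol. 91, 2015, Art. no. 012343.

\bibitem{oymak2019}
S. Oymak and N. Ozay, ``Non-asymptotic identification of LTI systems from a single trajectory,'' in \emph{Proc. Amer. Control Conf.}, 2019.

\bibitem{fanizza2023}
M. Fanizza, N. Galke, J. Lumbreras, C. Rouz\'e, and A. Winter, ``Learning finitely correlated states: Stability of the spectral reconstruction,'' arXiv:2312.07516, 2023.

\bibitem{chen2025}
S. Chen, J. Cotler, and H.-Y. Huang, ``Quantum probe tomography,'' arXiv:2510.08499, 2025.

\bibitem{liu2026}
S. Liu, Z. Xu, A. V. Gorshkov, X. Wu, Y.-X. Wang, and Z.-Y. Wei, ``Learning many-body Hamiltonians using a local probe,'' arXiv:2610.02157, 2026.

\bibitem{matsuura2026}
S. Matsuura, Y. Kawamura, J. Salfi, F. Nori, E. Baril, and S. Iso, ``Quantum nature import,'' arXiv:2612.13846, 2026.

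\bibitem{schuster2023}
T. Schuster \emph{et al.}, ``Learning quantum systems via out-of-time-order correlators,'' \emph{Phys. Rev. Research}, vol. 5, 2023, Art. no. 043284.

\bibitem{cotler2023}
J. Cotler, T. Schuster, and M. Mohseni, ``Information-theoretic hardness of out-of-time-order correlators,'' \emph{Phys. Rev. A}, vol. 108, 2023, Art. no. 062608.

\bibitem{watrous2018}
J. Watrous, \emph{The Theory of Quantum Information}. Cambridge, U.K.: Cambridge Univ. Press, 2018.

\bibitem{pollock2018}
F. A. Pollock, C. Rodr\'iguez-Rosario, T. Frauenheim, M. Paternostro, and K. Modi, ``Non-Markovian quantum processes: Complete framework and efficient characterization,'' \emph{Phys. Rev. A}, vol. 97, 2018, Art. no. 012127.

\bibitem{duvenhage2008}
R. Duvenhage, ``Joinings of W*-dynamical systems,'' \emph{J. Math. Anal. Appl.}, vol. 343, pp. 175--181, 2008.

\bibitem{kaimanovich1983}
V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol. 11, no. 3, pp. 457--490, 1983.

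\bibitem{carlen2014}
E. A. Carlen and E. H. Lieb, ``Remainder terms for some quantum entropy inequalities,'' \emph{J. Math. Phys.}, vol. 55, 2014, Art. no. 042201.

\bibitem{audenaert2014}
K. M. R. Audenaert and M. Mosonyi, ``Upper bounds on the error probabilities and asymptotic error exponents in quantum multiple state discrimination,'' \emph{J. Math. Phys.}, vol. 55, 2014, Art. no. 102201.

\bibitem{lubotzky1994}
A. Lubotzky, \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Basel: Birkh\"auser, 1994.

\end{thebibliography}
\end{document}
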